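# Verma Constraints without Bell Inequalities: Walley's Independence in Quasi-Markovian Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks which consequences of conditional independence survive when Walley's concepts replace stochastic independence and some variables are hidden. Variables are finite, hidden variables are roots of a directed acyclic graph, probabilities are strictly positive, and the observed variables have a single joint density. Three results are proved. First, in any such graph, Walley's irrelevance retains only the local constraints of variables without hidden parents. Second, when no variable has two hidden parents, imposing Walley's independence on all d-separations yields exactly the nested Markov model: every Verma constraint survives, and no Bell or instrumental inequality does. Third, in Bell's graph, conditional probability intervals of width at most $\delta$ give the sharp bound $\max(2,4\delta)$ on the CHSH expression. Examples show that the second result fails if only local independences are imposed, or if two hidden parents are allowed.

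## 1 Introduction

The aim of this paper is to find how far the analogy between Walley's concepts [18] and stochastic independence can be carried. Cozman [5] showed that Walley's irrelevance satisfies every semi-graphoid axiom except symmetry, and that Walley's independence satisfies every one except contraction. Later work refined these properties [7] and related them to separation in graphs [6, 8]. These results derive judgements of irrelevance from other such judgements.

Stochastic independence has consequences of another kind. When some variables of a Bayesian network are hidden, the observed density obeys equalities that are not conditional independences, called Verma constraints [16, 17]. It also obeys inequalities, such as those of Bell [3, 4] and the instrumental inequality of Pearl [13]. The equalities define the nested Markov model [14], and Evans [9] proved that there are no further equalities in the discrete case. Credal sets with a precise observed margin are already used in causal inference [20], but there the extreme points are ordinary Bayesian networks, so all these constraints hold.

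Here the observed margin is precise, and the credal set need only satisfy Walley's judgements. Theorem 1 characterizes the possible margins under irrelevance. Theorem 2 characterizes them under independence, for graphs in which no variable has two hidden parents. In those graphs the analogy extends to every equality and to no inequality. Theorem 3 gives a sharp lower bound on the imprecision needed to violate the CHSH inequality. Both axioms found missing in [5] turn out to have effects that can be seen in a precise density.

Other departures from classical probability have been compared with these constraints. Generalized probabilistic theories obey the Verma constraints [21], but they also obey the instrumental inequality [11]. Signed weights generate all no-signalling correlations [1], and the whole nested model in tree-structured correlation scenarios [2]. Suppes and Zanotti [15] use a nonadditive joint upper probability, and Hall [10] relaxes outcome independence by a numerical tolerance. In the present paper every member of a credal set is an ordinary probability, and every judgement holds exactly.

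## 2 Credal Sets and Markov Conditions

All variables take finitely many values, and observed variables take at least two. A *credal set* $K$ is a nonempty closed convex set of joint densities. Every member is assumed strictly positive, so no convention on zero probabilities is needed. The set $K(X|z)$ consists of the densities $q(X|z)$ with $q\in K$. Square brackets around a statement denote its indicator function.

**Definition 1.** *$Y$ is* irrelevant *to $X$ given $Z$ if $K(X|y,z)=K(X|z)$ for all $y,z$. The variables $X$ and $Y$ are* independent *given $Z$ if each is irrelevant to the other given $Z$.*

The next lemma rests on the argument used for Axiom A3′ in [5].

**Lemma 1.** *Let $K$ be the convex hull of a set of generators. Then $Y$ is irrelevant to $X$ given $Z$ if and only if $q(X|y,z)\in K(X|z)$ for every generator $q$ and all $y,z$.*

*Proof.* A conditional of a mixture is a mixture of conditionals. So conditional credal sets are compact and convex, and the condition says that $K(X|y,z)\subseteq K(X|z)$. Assume this inclusion, and let $q(X|z)$ be an extreme point of $K(X|z)$. It is a mixture, with positive weights, of the points $q(X|y,z)$ of that set, so it equals each of them. Hence every $K(X|y,z)$ contains all extreme points of $K(X|z)$.

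Three consequences are used below. Irrelevance holds if every generator makes $X$ and $Y$ stochastically independent given $Z$. Irrelevance is inherited by subsets of the variables in $X$ and in $Y$. Finally, if $K(X|z)$ is a singleton for each $z$, irrelevance means stochastic independence under every member of $K$.

Consider a directed acyclic graph whose vertices are *observed* variables, forming a set $O$, and *hidden* variables. Each hidden variable has no parent and at least one child. Write $\mathrm{pa}(v)$ for the observed parents of $v$, and $\mathrm{pa}(F)$ for the union of these sets over $v\in F$. The *family* of $v$ consists of $v$ and all its parents. A set is *ancestral* if it contains all parents of its elements.

There are three natural Markov conditions:

**M1** The nondescendant nonparents of each variable are irrelevant to it given its parents.

**M2** Each variable is independent of its nondescendant nonparents given its parents.

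**M3** $A$ and $B$ are independent given $C$ whenever $C$ d-separates $A$ from $B$.

Clearly M3 implies M2, and M2 implies M1. For a semi-graphoid the three conditions coincide [12].

**Definition 2.** *A credal set* explains *a density $p$ on $O$ under a Markov condition if it satisfies the condition and all its members have margin $p$. The numbers of values of the hidden variables may be chosen freely.*

A *cut* is a partition $(A,B,C)$ of an ancestral set $S$ such that no vertex of $S$ has a family meeting both $A$ and $B$. By the moralization criterion [12], if $C$ d-separates $A_0$ from $B_0$, there is a cut $(A,B,C)$ with $A_0\subseteq A$ and $B_0\subseteq B$. To prove M3 it therefore suffices to show that $A$ is irrelevant to $B$ given $C$ for every cut.

## 3 Districts and Verma Constraints

Link two observed variables when they share a hidden parent. The connected components are the *districts*. The graph is *quasi-Markovian* if no variable has two hidden parents. A district is then either the set of children of a hidden variable or a single variable with no hidden parent.

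Fix an ordering of $O$ compatible with the graph, and let $x_{<v}$ denote the values of the observed predecessors of $v$. A strictly positive density $p$ is the product over districts of

$$Q_D(x)=\prod_{v\in D}p(x_v|x_{<v}).$$

Call $F\subseteq D$ *closed* in $D$ if $\mathrm{pa}(F)\cap D\subseteq F$. The *district constraints* are:

$$\sum_{x_{D\setminus F}}Q_D(x)\ \text{ depends only on } x_{F\cup\mathrm{pa}(F)},\quad\text{for every district } D \text{ and every } F \text{ closed in } D. \tag{1}$$

The nested Markov property is defined by repeatedly factorizing over districts and summing out childless vertices [9, Definition 3.1]. In a quasi-Markovian graph the removal of vertices never splits a district, and the nested Markov property is exactly (1).

A *kernel* for $v$ is a conditional density $k_v(x_v|x_{\mathrm{pa}(v)})$, possibly with zeros. For $E\subseteq O$, let $H_E$ be the linear span of the products $\prod_{v\in E}k_v$, regarded as functions of all observed variables. Thus $H_\emptyset$ consists of the constants. Note that $H_E$ contains every function of $x_E$ alone, and that

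$$[x_{\mathrm{pa}(v)}=s]\,\big([x_v=t]-[x_v=t']\big) \tag{2}$$

is a difference of two kernels.

For $\kappa\in H_E$ the sum $\sum_{x_E}\kappa$ is a constant, called the *mass* of $\kappa$. Let $P_E$ be the set of strictly positive elements of mass one. For ancestral $S$, write $\kappa^S=\sum_{x_{E\setminus S}}\kappa$. Then $\kappa^S\in H_{E\cap S}$. If $\kappa_1\in H_{E_1}$ and $\kappa_2\in H_{E_2}$ with $E_1,E_2$ disjoint, then $\kappa_1\kappa_2\in H_{E_1\cup E_2}$, the masses multiply, and

$$(\kappa_1\kappa_2)^S=\kappa_1^S\kappa_2^S. \tag{3}$$

These facts follow for products of kernels by summing in reverse order, and extend by linearity.

The next lemma is a variant of Evans's description of parameterizing sets [9]; see also [1]. A proof is included for completeness.

**Lemma 2.** *The constraints (1) hold for $D$ if and only if $Q_D\in H_D$.*

*Proof.* Products of kernels satisfy the constraints, which are linear. For the converse, use the unique decomposition $Q_D=\sum_{T\subseteq O}\kappa_T$, where $\kappa_T$ is a function of $x_T$ that sums to zero in each coordinate of $T$. Take $T$ with $\kappa_T\neq0$, and let $F$ be the smallest closed set containing $T\cap D$. Summation over $x_{D\setminus F}$ multiplies every component by a constant, which is positive for $\kappa_T$. So (1) gives $T\subseteq F\cup\mathrm{pa}(F)$.

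Put $F_0=F\setminus\mathrm{pa}(F)$. By minimality, $F_0\subseteq T$. Hence $\kappa_T$ is a linear combination of functions

$$[x_{\mathrm{pa}(F)}=s]\prod_{v\in F_0}\big([x_v=t_v]-[x_v=t'_v]\big).$$

Such a function is a product, over $v\in F$, of terms (2). Indeed, for $v\in F\setminus F_0$ take $t=s_v$ and any $t'\ne s_v$; the part involving $t'$ is annihilated by the indicator of a child of $v$. Each $v\in D\setminus F$ contributes the constant one, a multiple of the uniform kernel. So $\kappa_T\in H_D$.

## 4 Irrelevance and Hidden Variables

Call an observed variable *confounded* if it has a hidden parent. Under M1, a confounded variable contributes no constraint of its own.

**Theorem 1.** *A strictly positive density $p$ can be explained under M1 if and only if, under $p$, each unconfounded observed variable is stochastically independent of its observed nondescendants given its parents. The hidden variables can be taken uniform and mutually independent under every member of the credal set.*

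*Proof.* Necessity follows because $K(v|x_{\mathrm{pa}(v)})$ is a singleton for unconfounded $v$.

For sufficiency, put $\mu=\min p$ and give each hidden variable $m\ge 2/\mu$ values. For confounded $v$, let $M_v$ be the simplex of densities for $v$ whose entries are all at least $\mu/2$.

Take a confounded $v$, a hidden parent $u$ of $v$, and a vertex $k$ of $M_v$. Let $N$ be the set of observed nondescendants of $u$, and put

$$b(x)=p(x_N)\prod_{w\in O\setminus N}k_w,\qquad \bar b=\frac{mp-b}{m-1}.$$

Here $k_v=k$, the kernel $k_w$ is $p(x_w|x_{\mathrm{pa}(w)})$ for unconfounded $w$, and the remaining kernels are uniform. Note that $\bar b\geq\mu-1/m\ge\mu/2$.

For each value $j$ of $u$, define a generator as follows. The hidden variables are uniform and independent. Given their values, the observed density is $b$ if $u=j$ and $\bar b$ otherwise. Let $K$ be the convex hull of all these generators and of $p$ times the uniform density. Every member has margin $p$.

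It remains to check M1 at each kind of variable.

*Hidden variables.* In each generator, every hidden variable is stochastically independent of its nondescendants, because $b$ and $\bar b$ have the same margin on $N$.

*Unconfounded variables.* Under $b$, the density of any observed $w$ given its observed nondescendants is $k_w$ if $w\notin N$. If $w\in N$, it is the $p$-density of $w$ given its nondescendants in $N$. For unconfounded $w$ both equal $p(x_w|x_{\mathrm{pa}(w)})$. Having this prescribed conditional is a linear condition, so $\bar b$ has it too.

*Confounded variables.* For confounded $w$, the conditionals just computed lie in $M_w$, as do those of $p$ and $\bar b$. Conversely, for any values of the parents of $w$, each vertex of $M_w$ is the conditional of $w$ under a suitable generator. Lemma 1 completes the proof.

For example, take the graph $X_1\to X_2\to X_3\to X_4$ with a hidden parent of $X_2$ and $X_4$. Its Verma constraint says that $\sum_{x_2}p(x_2|x_1)\,p(x_4|x_1,x_2,x_3)$ does not depend on $x_1$. The density $(1+x_1x_4/2)/16$ on $\{-1,1\}^4$ violates this constraint, yet it can be explained under M1.

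## 5 Independence and Hidden Variables

Conditions M2 and M3 differ because contraction fails [5, 6]. The following example shows that the difference persists in a precise margin.

**Example 1.** Take the quasi-Markovian graph $U\to T\to W\to Y\to Z$ with additional arrows $U\to Z$ and $V\to Y$. The hidden variables $U,V$ take values in $\{1,2,3\}$, and the others in $\{-1,1\}$. Densities are written as ratios to the uniform density. Let $g_i(u)$ be $1$ if $u=i$ and $-1/2$ otherwise, and let $e_{ij}=wz[u\ne i][v\ne j]/16$. Let $K$ be generated by the following densities, for $i,j\in\{1,2,3\}$ and $\sigma,\tau=\pm1$:

$$
\begin{aligned}
f_1&=1+\tfrac{\sigma}{4}\,y\,g_j(v)+\tfrac{\tau}{8}\,yw\,g_i(u)[v\neq j]+e_{ij},\\
f_2&=1+\tfrac{\sigma}{4}\,z\,g_i(u)+e_{ij},\\
f_3&=\big(1+\tfrac12g_i(u)\big)\big(1+\tfrac1{36}wz\big).
\end{aligned}
$$

All are positive and have observed margin $1+wz/36$. In each, $U,V,T,W$ are mutually independent, which gives M2 at those four vertices. The variable $T$ is always uniform and independent of the rest. Four irrelevances remain, and each follows from Lemma 1.

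- *$(U,T)$ to $Y$ given $(W,V)$.* The mean of $Y$ given $(u,t,w,v)$ always lies in $[-1/4,1/4]$. Given $(w,v)$, both endpoints are attained by $f_1$ with $j=v$.
- *$Y$ to $(U,T)$ given $(W,V)$.* Given $(y,w,v)$, the density of $U$ is $1+sg_i$, with $|s|\le1/7$ or $s=1/2$. Given $(w,v)$, mixtures of the densities $f_3$ produce every $s\in[-1/4,1/2]$.
- *$(T,W,V)$ to $Z$ given $(Y,U)$.* The mean of $Z$ given all other variables lies in $[-1/4,1/4]$. Given $(y,u)$, both endpoints are attained by $f_2$ with $i=u$.
- *$Z$ to $(T,W,V)$ given $(Y,U)$.* Given $(y,u)$, mixtures of the densities $f_1$ with $i=u$ produce every density $1+rg_j(v)+sw[v\ne j]$ with $|r|\le1/4$ and $|s|\le1/8$. Given $(y,u,z)$, both $f_1$ and $f_2$ produce densities of this form, and $f_3$ produces an average of three of them.

So $K$ satisfies M2. But $W$ and $Z$ are correlated given $(T,Y)$, although $(T,Y)$ d-separates them. No credal set explains this margin under M3.

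The main result shows what is gained by imposing M3.

**Theorem 2.** *Let $p$ be strictly positive.*

*(a) In any graph, if $p$ can be explained under M3, then $p$ satisfies the district constraints (1).*

*(b) In a quasi-Markovian graph, $p$ can be explained under M3 if and only if it is nested Markov. The hidden variables can be taken uniform and mutually independent under every member of the credal set, and the set can be given arbitrarily small diameter in total variation.*

*Proof of (a).* Fix a district $D$. Let $U_D$ be the set of its hidden parents, and let $\lambda$ be a value of $U_D$. For $q\in K$ and $v\in O$, put

$$r_q^v(\lambda,x)=q(\lambda,x_{\le v})\Big/\prod_{w\le v,\ w\notin D}p(x_w|x_{<w}).$$

Write $r_q^{<v}$ for the same expression at the preceding vertex; before the first vertex it is the constant $q(\lambda)$. The claim is that, for all $q$ and $\lambda$, the function $r_q^v(\lambda,\cdot)$ belongs to $H_{\{w\in D:\,w\le v\}}$. The proof is by induction on $v$.

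Suppose $v\notin D$. Then the observed predecessors of $v$ d-separate $v$ from $U_D$. Indeed, every observed interior vertex of an active trail is a predecessor of $v$, and must therefore be a collider. Such a trail alternates between hidden variables and their children, which would place $v$ in $D$. Because $K(v|x_{<v})$ is a singleton, $q(x_v|\lambda,x_{<v})=p(x_v|x_{<v})$. So $r_q^v=r_q^{<v}$.

Suppose $v\in D$. Given its parents, $v$ is irrelevant to the remaining variables among $U_D$ and its observed predecessors. Fix $\lambda$. For each $s$ and $t$ there are then $q_{st}\in K$ and $\gamma_{st}>0$ such that

$$q(\lambda,x_{<v},x_v=t)=\gamma_{st}\,q_{st}(\lambda,x_{<v})\qquad\text{whenever } x_{\mathrm{pa}(v)}=s.$$

Fix a value $t_0$ of $v$. Since $\sum_{x_v}r_q^v=r_q^{<v}$,

$$r_q^v=r_q^{<v}\,[x_v=t_0]+\sum_s\sum_{t\ne t_0}\gamma_{st}\,r_{q_{st}}^{<v}\,[x_{\mathrm{pa}(v)}=s]\big([x_v=t]-[x_v=t_0]\big).$$

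The claim follows from the induction hypothesis and (2).

At the last vertex, $\sum_\lambda r_q^v=Q_D$. So $Q_D\in H_D$, and Lemma 2 applies.

The case $v\in D$ uses precisely the direction of irrelevance that M2 adds to M1. If there is only one hidden variable, the whole argument needs only M2.

Part (b) requires a construction. Let the graph be quasi-Markovian, and let $D$ be the set of children of a hidden variable $u$. Call a finite set $\mathcal M\subset P_D$ *stable* if it has the following property. For every $\kappa\in\mathcal M$, every cut $(A,B,C)$ of a set $S$ with $u\in C$, and all values $a,c$, there are $\kappa'\in\mathcal M$ and a positive function $\varphi$ such that

$$(\kappa')^S(a',b,c)=\varphi(a')\,\kappa^S(a,b,c)\qquad\text{for all } a',b. \tag{4}$$

Only the observed coordinates of these values matter. In words, $\kappa'$ separates the two sides of the cut at $c$, and reproduces on $B$ the effect of observing $a$.

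**Lemma 3.** *Every $Q\in P_D$ lies in the relative interior of the convex hull of a stable set.*

*Proof.* The set $P_D$ is open in the affine space of elements of mass one. Begin with finitely many elements of $P_D$ whose convex hull is a neighborhood of $Q$ in that space. Each element of the construction carries a partition of $D$ into blocks and a factorization $\kappa=\prod_E\kappa_E$ with $\kappa_E\in P_E$. The initial elements have a single block.

Fix such an element, a cut, and values $a,c$. Call a vertex of $S$ *near* if its family meets $B$, and *far* otherwise. Near families lie in $B\cup C$, and far families lie in $A\cup C$. If all vertices of $E\cap S$ are of one kind, then $\kappa_E^S$ involves only one side of the cut. Such a factor satisfies (4) as it stands, and is left unchanged.

Otherwise, let $N$ be the set of near vertices of $E\cap S$. Expand $\kappa_E^S$ as a linear combination of products of kernels. In the kernels of far vertices substitute $(a,c)$, which turns them into constants. In the kernels of near vertices substitute $c$ for the parents that lie in $C$, which leaves them kernels.

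The result is a function $\rho\in H_N$ that depends only on $x_B$ and $x_{N\cap C}$. When $x_{N\cap C}=c_{N\cap C}$, it equals $\kappa_E^S(a,b,c)$ and is positive. Add a large multiple of $[x_{N\cap C}\ne c_{N\cap C}]$, which belongs to $H_N$, so that the function becomes positive everywhere. Divide by the mass. This gives $\rho'\in P_N$ such that $\rho'(b,c)$ is a constant multiple of $\kappa_E^S(a,b,c)$.

Replace the block $E$ by the block $N$, carrying $\rho'$, and by the singletons of $E\setminus N$, carrying uniform kernels. Do this for every block with vertices of both kinds. By (3), the new product $\kappa'$ satisfies (4).

Either $\kappa'=\kappa$, or $\kappa'$ has more blocks than $\kappa$. There are finitely many cuts and observed values, and no element has more than $|D|$ blocks. So repeated adjunction of the elements $\kappa'$ ends with a finite stable set. Its convex hull is still a neighborhood of $Q$.

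**Lemma 4.** *Let the graph be quasi-Markovian and let $p$ be strictly positive and satisfy (1). For each district $D$ with a hidden parent, let $\mathcal M_D$ be a stable set whose convex hull $M_D$ contains $Q_D$ in its relative interior. Then the credal set constructed below explains $p$ under M3.*

*Construction and proof.* Take $m$ so large that

$$\bar\kappa=\frac{mQ_D-\kappa}{m-1}\in M_D\qquad\text{for all } D \text{ and all }\kappa\in\mathcal M_D.$$

Give each hidden variable $m$ values. To obtain a generator, choose for each hidden $u$, with children $D$, a value $j_u$ and an element $\kappa_D\in\mathcal M_D$. The hidden variables are uniform and independent. Given their values, the observed density is a product of one factor per district:

- the factor is $\kappa_D$ if $u=j_u$;
- the factor is $\bar\kappa_D$ if $u\ne j_u$;
- the factor is $Q_D$ if $D$ has no hidden parent.

Let $K$ be the convex hull of these finitely many positive densities. Each factor averages to $Q_D$, so every member has margin $p$.

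Fix a cut $(A,B,C)$ of $S$, values $a,c$, and a generator $q$. By (3), the margin of $q$ on $S$ is proportional to the product of the factors, each summed over its vertices outside $S$.

A factor can involve both $A$ and $B$ only if its hidden parent lies in $C$. Indeed, a district without a hidden parent involves a single family. If the hidden parent lies outside $S$, the factor sums to one. If it lies in $A$, it belongs to the family of each vertex of the district, so the factor does not involve $B$. The case of a hidden parent in $B$ is symmetric.

For hidden $u\in C$, the factor at $c$ belongs to $M_D$, and so is a mixture of elements of $\mathcal M_D$. Expanding these mixtures expresses $q(B|a,c)$ as a mixture of conditionals of generators that have $j_u=c_u$ for all hidden $u\in C$. Because $K(B|c)$ is convex, it suffices to treat such a generator.

For each hidden $u\in C$, replace $\kappa_D$ by the element $\kappa'_D$ given by (4). The resulting generator $q'$ satisfies

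$$q'(a',b,c)=\psi(a')\,q(a,b,c)\qquad\text{for all } a',b,$$

for some positive function $\psi$. Summing over $a'$ and normalizing gives $q(B|a,c)=q'(B|c)\in K(B|c)$. By Lemma 1, $A$ is irrelevant to $B$ given $C$. So M3 holds.

*Proof of Theorem 2(b).* Necessity is part (a). Sufficiency follows from Lemmas 2, 3 and 4. The sets $\mathcal M_D$ do not depend on $m$. As $m$ grows, the probability that some $u$ equals $j_u$ tends to zero, and each $\bar\kappa$ tends to $Q_D$. So the total variation distance from the generators to $p$ times the uniform density tends uniformly to zero.

For instance, the instrumental graph $Z\to X\to Y$, with a hidden parent of $X$ and $Y$, has no nontrivial district constraint. Every strictly positive density on $(Z,X,Y)$ can therefore be explained under M3, however badly it violates the instrumental inequality.

The restriction on the graph in part (b) cannot be dropped. The inequality in the next example is similar to those obtained by inflation [19].

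**Example 2.** Place $X_1,X_2,X_3,X_4$, with values $\pm1$, around a cycle. Give each adjacent pair its own hidden parent, and include no other arrows. The nested Markov property requires only that $X_1$ be independent of $X_3$, and $X_2$ of $X_4$. It is satisfied by

$$p(x)=\tfrac1{16}\big(1+\tfrac34x_3x_4\big)\big(1+\tfrac34x_1x_2x_3\big).$$

Suppose $K$ explains $p$ under M3, and let $U$ be the hidden parent of $X_1$ and $X_2$. The pair $(X_3,X_4)$ is d-separated from $U$, and $X_4$ is d-separated from $(X_2,U)$. Both $(X_3,X_4)$ and $X_4$ have precise densities, so every $q\in K$ satisfies

$$q(X_3\ne X_4|u)=\tfrac18,\qquad q(X_2\ne X_4|u)=\tfrac12.$$

Hence $q(X_2\ne X_3|u)\geq3/8$. Now $U$ d-separates $X_1$ from $(X_2,X_3)$, so the same bound holds given $(u,x_1)$. Averaging over $u$ gives $p(X_2\ne X_3|X_1=1)\ge3/8$. But this probability is $1/8$.

## 6 Imprecision and the CHSH Inequality

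The joint credal sets of Theorem 2 can be very small, but their conditional credal sets may have to be large. Consider Bell's graph

$$I\to X\leftarrow U\to Y\leftarrow J,$$

where $U$ is hidden, $I,J\in\{0,1\}$ and $X,Y\in\{-1,1\}$. Put

$$\beta(p)=\sum_{i,j}(-1)^{ij}E_p[XY|i,j].$$

Stochastic independence gives the CHSH inequality $\beta(p)\le2$ [4].

**Theorem 3.** *Let $0\le\delta<1$. Suppose $K$ explains $p$ under M1 in Bell's graph, and*

$$\overline P(X=1|i,u)-\underline P(X=1|i,u)\le\delta\qquad\text{for all } i,u.$$

*Then $\beta(p)\le\max(2,4\delta)$. This bound is the supremum of $\beta(p)$, even among credal sets that satisfy M3 and obey the same width restriction for $Y$ given $(J,U)$.*

*Proof.* Fix $q\in K$. The variables $I$ and $J$ have precise densities. So under $q$, M1 makes $I$ stochastically independent of $(U,J,Y)$, and $J$ of $(U,I,X)$. Thus $\beta(p)$ is an average of the corresponding values $\beta_u$ computed given $u$.

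Fix $u$ and suppress it. The mean $f_j=E[Y|i,j]$ does not depend on $i$. Because $(J,Y)$ is irrelevant to $X$ given $(I,U)$,

$$E[X|i,j,y]=n_i+\delta\,s_{ij}(y),\qquad |n_i|\le1-\delta,\quad |s_{ij}(y)|\le1.$$

Take $s_{ij}=0$ if $\delta=0$. Since $E[X|i,j]$ does not depend on $j$, neither does $t_i=E[s_{ij}(Y)|i,j]$. Put $c_{ij}=E[s_{ij}(Y)Y|i,j]$ and $F=\max_j|f_j|$.

Taking expectations of the four nonnegative products $(1\pm s_{ij}(Y))(1\pm Y)$ gives

$$c_{ij}\le1-|t_i-f_j|,\qquad -c_{ij}\le1-|t_i+f_j|.$$

By the triangle inequality,

$$|t_0-f_0|+|t_0-f_1|+|t_1-f_0|+|t_1+f_1|\ \ge\ |f_0-f_1|+|f_0+f_1|=2F.$$

Consequently $\sum(-1)^{ij}c_{ij}\le4-2F$. Since $E[XY|i,j]=n_if_j+\delta c_{ij}$,

$$\beta_u\le 2F(1-\delta)+\delta(4-2F)\le\max(2,4\delta),$$

where the last step uses $0\le F\le1$.

For sharpness, precise models in which $X$ and $Y$ are almost always $1$ have $\beta$ close to $2$. Now let $\delta>1/2$, and define

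$$r_\theta=\tfrac14\big(1+\theta(-1)^{ij}xy\big),\qquad d_{\alpha\alpha'}=\tfrac14\big(1+\delta\alpha(i)x\big)\big(1+\delta\alpha'(j)y\big),$$

where $\alpha,\alpha'$ range over the maps from $\{0,1\}$ to $\{-1,1\}$. Let $\mathcal M$ consist of $r_\delta$ and the sixteen functions $d_{\alpha\alpha'}$.

The barycenter of the $d_{\alpha\alpha'}$ is $r_0$. Their affine hull contains every $r_\theta$, because the products $\alpha(i)\alpha'(j)$ are characters of $\{-1,1\}^4$ distinct from one another, from the $\alpha(i)$ and $\alpha'(j)$, and from the constant character. So $r_\theta$ lies in the relative interior of the convex hull of $\mathcal M$ for $0\le\theta<\delta$.

The set $\mathcal M$ is stable. In (4) one can take $\kappa'=\kappa$ unless $\kappa=r_\delta$ and one of $X,Y$ is near while the other is far. If $Y$ is far, substituting its value $y$ and the value $j$ of its parent turns $r_\delta$ into $(1+\delta\alpha(i)x)/4$, with $\alpha(i)=(-1)^{ij}y$. Any $d_{\alpha\alpha'}$ with this $\alpha$ then serves as $\kappa'$. The other case is symmetric.

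Apply Lemma 4 to $p=r_\theta/4$. The conditional probability intervals for $X$ and for $Y$ are $[(1-\delta)/2,(1+\delta)/2]$, and $\beta(p)=4\theta$. Let $\theta$ increase to $\delta$.

So intervals of width up to $1/2$ do not weaken the CHSH inequality at all, while the quantum value $2\sqrt2$ requires width at least $1/\sqrt2$.

## 7 Conclusion

The two departures from the semi-graphoid axioms found in [5] have distinct observable effects. Without symmetry, a Verma constraint can be lost even when there is a single hidden variable. Without contraction, local judgements of independence need not deliver an ordinary conditional independence among observed variables with a precise density.

Imposing all d-separations repairs both defects in quasi-Markovian graphs, but restores none of the inequalities. The reason is visible in Lemma 4. Walley's definition supplies, for each value of a hidden variable, members of the credal set that factorize at that value. It does not supply one member that factorizes at all values, and the classical proofs of Bell's inequalities rely on such a density.

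Example 2 shows that some inequalities return when a variable has two hidden parents. The exact set of margins under M3 in those graphs is not determined here.
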